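\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\bf On a planar isoperimetric problem with Riesz repulsion:
  A short proof of the sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  \noindent This paper gives a short proof of a theorem of Muratov and
  Zaleski ({\it Ann. Global Anal. Geom.} {\bf 47} (2015), 63--80) on
  planar sets of prescribed area that minimize the sum of the perimeter
  and the Riesz energy with exponent $\alpha \leq 0.034$. The theorem
  says that disks are the only minimizers up to an explicit critical
  area, and that there are no minimizers beyond it. We derive both
  assertions from a single inequality, which comes from Wirtinger's
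  inequality. The proof needs no existence or regularity theory for
  minimizers and no machine computation, and it covers all
  $\alpha \leq 1/16$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the energy
\begin{align}
  \label{E}
  E(F) = P(F) + V(F), \qquad
  V(F) := \int_F \int_F \frac{dx \, dy}{|x - y|^\alpha},
\end{align}
where $F \subset \RR^2$ is measurable, $P(F)$ is its De Giorgi perimeter
and $\alpha \in (0,2)$. We call $|F|$ the mass of $F$, and we look for
minimizers of $E$ among all sets of a given mass $m > 0$.

This is a planar version of Gamow's liquid drop model \cite{gamow}. The
perimeter prefers a single disk, whereas the repulsion prefers many small
pieces far from each other. One disk of mass $m$ ties with two infinitely
distant disks of mass $m/2$ when $m$ equals
\begin{align}
  \label{mc1}
  m_{c1} := \pi \left( \frac{(\sqrt{2}-1) \,
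      \Gamma(2-\frac{\alpha}{2}) \, \Gamma(3-\frac{\alpha}{2})}
    {\pi \, (1 - 2^{\frac{\alpha}{2} - 1}) \, \Gamma(2-\alpha)}
  \right)^{\frac{2}{3 - \alpha}}.
\end{align}
By analogy with a conjecture of Choksi and Peletier in three dimensions
\cite{cp}, one expects the disk to be the only minimizer for
$m \leq m_{c1}$, and no minimizer to exist for $m > m_{c1}$.

Kn\"upfer and Muratov \cite{km} proved this for all sufficiently small
$\alpha$ (see \cite{bc} for higher dimensions), and Muratov and Zaleski
\cite[Theorem 1.1]{mz} obtained the explicit range $\alpha \leq 0.034$.
Frank and Nam \cite{fn} proved existence for $m \leq m_{c1}$ and every
$\alpha$. More recently, Chodosh and Gianocca \cite{cg} settled the
three-dimensional Coulomb case, and the preprint \cite{dl} treats the
other exponents in three dimensions. The planar problem with $\alpha = 1$
was solved by Luo and Wei \cite{lw} and by Muratov \cite{m26}. To our
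knowledge, the argument of \cite{mz}, which builds on \cite{km}, is still
the only proof of the planar result on the range $\alpha \leq 0.034$. Our
aim is to give a simpler one. It yields the following statement.

\begin{thm}
  \label{t:main}
  Let $0 < \alpha \leq \frac{1}{16}$. If $0 < m \leq m_{c1}$, then the
  minimizers of $E$ with mass $m$ are exactly the disks of radius
  $\sqrt{m/\pi}$. If $m > m_{c1}$, then $E$ has no minimizer with mass
  $m$.
\end{thm}

The proof in \cite{mz} studies a hypothetical minimizer. It uses
regularity theory and the Euler--Lagrange equation to obtain convexity,
and then Bonnesen's inequality and hypergeometric formulas for the
potential of a disk to identify the shape. Existence and non-existence
require separate arguments, and the resulting ranges of masses have to be
matched by numerical estimates. We argue directly with an arbitrary set.
The main step is the inequality
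\begin{align}
  \label{prod}
  L \, V(\Omega) \geq P(D) \, V(D),
\end{align}
where $\Omega$ is any set enclosed by a Jordan curve of length $L$, and
$D$ is a disk with $|D| = |\Omega|$. Applied to each component, it shows
that every set other than a disk is strictly beaten by some collection of
distant disks. It then remains only to compare collections of disks.

Several of the ideas have precedents. For $\alpha = 1$, inequality
\eqref{prod} is proved in \cite{lw,m26}, with $L = P(\Omega)$ and for all
sets of finite perimeter. (In that generality it fails for $\alpha < 1$,
as many distant equal disks show.) Both papers pass, as we do, through a
lower bound for $V$ that is affine in the area when the boundary length
is fixed. They obtain it by conformal mapping and by parallel curves,
respectively, and they also use existence and regularity of minimizers.
Bounding $V$ from below by means of the potential of a ball is a familiar
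device, see \cite{km,julin,mz,m26}. Our affine bound combines this device
with Hurwitz's estimate for the moment of inertia of a closed curve
\cite{hurwitz}. The value of $V$ for a disk and Lemma \ref{l:merge} are
known \cite[Corollary 3.5 and Lemma 3.6]{km}, and we include short proofs
of both.

The paper is arranged as follows. Sec.~\ref{sec:prelim} lists the
classical tools and estimates the potential of the unit disk.
Sec.~\ref{sec:disks} deals with collections of disks. In
Sec.~\ref{sec:lower} we prove \eqref{prod}, and in Sec.~\ref{sec:proof}
we deduce the Theorem.

From now on $0 < \alpha \leq \frac{1}{16}$, and sets that differ by a
null set are identified. We write $B$ for the unit disk centered at the
origin and $D_m$ for a disk of mass $m$.

\section{Preliminaries}
\label{sec:prelim}

We say that a measurable set $\Omega$ with $|\Omega| > 0$ is {\em
  enclosed by a curve of length $L$} if it is contained in the interior
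$U$ of a rectifiable Jordan curve of length $L$. In this case
$\operatorname{diam} \Omega \leq L/2$. Moreover, the isoperimetric
inequality $|U| \leq L^2/(4\pi)$ and its equality case give
\begin{align}
  \label{iso}
  L \geq P(D_{|\Omega|}), \qquad
  \text{with equality only if $\Omega$ is a disk.}
\end{align}
We will also use Green's formula on $U$, and Wirtinger's inequality
$\int_0^{2\pi} |\gamma|^2 \, ds \leq \int_0^{2\pi} |\gamma'|^2 \, ds$ for
Lipschitz $2\pi$-periodic maps $\gamma$ with zero mean.

The next statement is part of the general structure theorem for planar
sets of finite perimeter. For a smooth bounded set it is evident: take
the connected components and their outer boundaries.

\begin{prop}[\cite{acmm}, Corollary 1]
  \label{p:acmm}
  Let $F \subset \RR^2$ have finite perimeter and $0 < |F| < \infty$.
  Then $F$ is the union of finitely or countably many disjoint sets
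  $F_j$, where $F_j$ is enclosed by a curve of length $L_j$ and
  $\sum_j L_j \leq P(F)$.
\end{prop}

Next, denote the potential and the non-local energy of the unit disk by
\begin{align*}
  v(|x|) := \int_B \frac{dy}{|x - y|^\alpha}, \qquad
  V_0 := V(B) = \int_B v(|x|) \, dx.
\end{align*}
The kernel $|x|^{-\alpha} = \Gamma(\frac{\alpha}{2})^{-1} \int_0^\infty
t^{\alpha/2 - 1} \exp(-t|x|^2) \, dt$ is a positive superposition of
Gaussians, hence positive definite. The Cauchy--Schwarz inequality for
the associated bilinear form gives, for bounded measurable $\Omega$,
\begin{align}
  \label{CS}
  \left( \int_\Omega v(|x|) \, dx \right)^2 \leq V_0 \, V(\Omega).
\end{align}

\begin{lem}[Potential of the unit disk]
  \label{l:v}
  We have
  \begin{align}
    \label{V0}
    V_0 = \frac{2 \pi^2 \, \Gamma(2-\alpha)}
    {\Gamma(2-\frac{\alpha}{2}) \, \Gamma(3-\frac{\alpha}{2})},
    \qquad \pi^2 \leq V_0 \leq \frac{2\pi^2}{2 - \alpha}.
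  \end{align}
  The function $v$ is Lipschitz with constant
  $\Lambda := 2\pi\alpha/(1-\alpha)$, and
  \begin{align}
    \label{98}
    \pi \, (v(1) + \Lambda) \leq \tfrac98 V_0.
  \end{align}
\end{lem}

\begin{proof}
  In polar coordinates centered at a point of $\partial B$,
  \begin{align*}
    v(1) = \frac{1}{2-\alpha} \int_{-\pi/2}^{\pi/2}
    (2 \cos\theta)^{2-\alpha} \, d\theta
    = \frac{\pi \, \Gamma(2-\alpha)}{\Gamma(2 - \frac{\alpha}{2})^2}.
  \end{align*}
  By symmetry in $x,y$ and scaling,
  \begin{align}
    \label{V0v1}
    V_0 = 2 \int_B \int_{|y| < |x|} \frac{dy \, dx}{|x-y|^\alpha}
    = 2 v(1) \int_B |x|^{2-\alpha} \, dx = \frac{4 \pi v(1)}{4-\alpha},
  \end{align}
  which gives the formula for $V_0$. The mean of $|x-y|^2$ over
  $B \times B$ is $1$, so $V_0 \geq \pi^2$ by Jensen's inequality.

  For $0 < s < 2$ and every $x$ we have $\int_B |x-y|^{-s} \, dy \leq
  \int_B |y|^{-s} \, dy = 2\pi/(2-s)$, because $|y|^{-s}$ is radially
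  decreasing. Taking $s = \alpha$ gives the upper bound for $V_0$. Taking
  $s = 1 + \alpha$ and differentiating under the integral sign gives
  $|v'| \leq \Lambda$. Finally, by \eqref{V0v1} and $V_0 \geq \pi^2$,
  \[
    \frac{\pi \, (v(1) + \Lambda)}{V_0}
    \leq 1 - \frac{\alpha}{4} + \frac{2\alpha}{1-\alpha}
    \leq 1 + 2\alpha \leq \frac98. \qedhere
  \]
\end{proof}

\section{Energy of collections of disks}
\label{sec:disks}

In this section we study the energy of a disk as a function of its mass,
\begin{align*}
  e(m) := E(D_m) = 2 \sqrt{\pi m} + V_0 \, (m/\pi)^{2 - \frac{\alpha}{2}}.
\end{align*}
By a {\em partition} of $m$ we mean a finite or countable family of
numbers $\mu_i > 0$ with sum $m$. If disks of masses $\mu_i$ are placed
in a row with gaps of width $d$, the energy of their union is at most
$\sum_i e(\mu_i) + m^2 d^{-\alpha}$. Letting $d \to \infty$, we get
\begin{align}
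  \label{upper}
  \inf_{|F| = m} E(F) \leq \sum_i e(\mu_i)
  \qquad \text{for every partition $(\mu_i)$ of $m$.}
\end{align}

Let $m_* := \pi (2\pi/V_0)^{2/(3-\alpha)}$ be the mass at which the two
terms of $e$ are equal, so that
\begin{align}
  \label{ratio}
  V(D_m) = (m/m_*)^{\frac{3-\alpha}{2}} \, P(D_m).
\end{align}
The difference
\begin{align*}
  2 e(m/2) - e(m) = (\sqrt2 - 1) \, P(D_m)
  - (1 - 2^{\frac{\alpha}{2} - 1}) \, V(D_m)
\end{align*}
is non-negative exactly when $m \leq m_* \tau^{2/(3-\alpha)}$, where
$\tau := (\sqrt2 - 1)/(1 - 2^{\alpha/2 - 1})$. By \eqref{V0}, this
threshold is the number $m_{c1}$ in \eqref{mc1}. Also $\tau < 1$, since
$1 - 2^{\alpha/2 - 1} \geq \frac12 - \frac{\alpha}{4} > \sqrt2 - 1$.
Therefore
\begin{align}
  \label{split}
  e(m) \leq 2 e(m/2) \iff m \leq m_{c1},
  \qquad \text{and} \qquad m_{c1} < m_*.
\end{align}

\begin{lem}[Merging of disks]
  \label{l:merge}
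  If $m \leq m_{c1}$, then $\sum_i e(\mu_i) \geq e(m)$ for every
  partition $(\mu_i)$ of $m$.
\end{lem}

\begin{proof}
  For $0 < s \leq m$ we have $V(D_s) \leq P(D_s)$ by \eqref{ratio} and
  \eqref{split}, so
  \begin{align*}
    s^4 e^{(4)}(s) = -\tfrac{15}{16} P(D_s) + \alpha
    \big(1 - \tfrac{\alpha}{4}\big) \big(1 - \tfrac{\alpha^2}{4}\big)
    V(D_s) < 0.
  \end{align*}
  Let $h(s) := e(s) + e(m-s)$ for $s \in [0, m/2]$. On $(0, m/2]$ we have
  $h'''(s) = e'''(s) - e'''(m-s) \geq 0$, so $h'$ is convex there, and
  $h'(m/2) = 0$. If $h'$ vanishes at an interior point $s_0$, then
  $h' \leq 0$ on $[s_0, m/2]$, and so $h(s_0) \geq h(m/2)$. Hence $h$
  attains its minimum at an endpoint, and \eqref{split} gives
  \begin{align*}
    e(s) + e(m-s) \geq \min\{ e(m), \, 2e(m/2) \} = e(m).
  \end{align*}
  This holds for every $m \leq m_{c1}$, so the claim follows for finite
  partitions by induction, and for countable ones by continuity of $e$.
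\end{proof}

\section{A lower bound for the energy}
\label{sec:lower}

We now come to inequality \eqref{prod}.

\begin{prop}[Product inequality]
  \label{p:prod}
  If $\Omega$ has mass $m$ and is enclosed by a curve of length $L$, then
  $L \, V(\Omega) \geq P(D_m) \, V(D_m)$.
\end{prop}

\begin{proof}
  Both sides scale in the same way under dilations, so we may take
  $L = 2\pi$. Then $a := m/\pi \leq 1$ by \eqref{iso}, and the claim
  reads $V(\Omega) \geq V_0 \, a^{(5-\alpha)/2}$. Since
  $\frac{5-\alpha}{2} \geq \frac{12}{5}$, it suffices to show that
  \begin{align}
    \label{goal}
    V(\Omega) \geq V_0 \, a^{12/5}.
  \end{align}

  Let first $a \leq \frac12$. Using $\operatorname{diam} \Omega \leq \pi$,
  the upper bound in \eqref{V0} and $\pi^{-\alpha} \geq 1 - 2\alpha$, we
  find
  \begin{align*}
    V(\Omega) \geq \pi^{2-\alpha} a^2
    \geq (1 - 2\alpha) \big(1 - \tfrac{\alpha}{2}\big) V_0 \, a^2
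    \geq \tfrac45 V_0 \, a^2.
  \end{align*}
  This implies \eqref{goal}, because $a^{2/5} \leq 2^{-2/5} < \frac45$.

  Let now $\frac12 \leq a \leq 1$. Let $\gamma : [0, 2\pi] \to \RR^2$
  parametrize the enclosing curve by arclength, let $U$ be its interior,
  and choose the origin so that $\int_0^{2\pi} \gamma \, ds = 0$. By
  Green's formula and Wirtinger's inequality,
  \begin{align}
    \label{moment}
    \int_\Omega |x| \, dx
    \leq \frac13 \int_U \nabla \cdot (|x| \, x) \, dx
    \leq \frac13 \int_0^{2\pi} |\gamma|^2 \, ds
    \leq \frac{2\pi}{3} = \int_B |x| \, dx.
  \end{align}
  Since $v$ is $\Lambda$-Lipschitz, the function
  \begin{align*}
    w(x) := v(|x|) - v(1) + \Lambda \, (|x| - 1)
  \end{align*}
  is non-positive in $B$ and non-negative outside $B$. Hence
  $\int_\Omega w \, dx \geq \int_B w \, dx$, that is,
  \begin{align*}
    \int_\Omega v(|x|) \, dx \geq V_0 - \pi \, (v(1) + \Lambda)(1 - a)
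    + \Lambda \left( \int_B |x| \, dx - \int_\Omega |x| \, dx \right).
  \end{align*}
  By \eqref{98} and \eqref{moment}, it follows that
  \begin{align}
    \label{affine}
    \int_\Omega v(|x|) \, dx \geq V_0 \, \frac{9a - 1}{8}
    \geq V_0 \, a^{6/5}.
  \end{align}
  As $a^{6/5}$ is convex, the last inequality needs checking only at
  $a = 1$, where it is an equality, and at $a = \frac12$, where it reads
  $2 \cdot 7^5 \geq 8^5$, i.e., $33614 \geq 32768$. Inserting
  \eqref{affine} into \eqref{CS} gives \eqref{goal}.
\end{proof}

The product inequality allows us to replace an enclosed set by equal
disks.

\begin{lem}[Replacement by disks]
  \label{l:replace}
  Let $\Omega$ have mass $m$ and be enclosed by a curve of length $L$,
  and let $N := \lceil m/m_* \rceil$. Then
  \begin{align*}
    L + V(\Omega) \geq N e(m/N),
  \end{align*}
  and the inequality is strict unless $\Omega$ is a disk.
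\end{lem}

\begin{proof}
  Write $p := P(D_m)$ and $q := V(D_m)$, so that $V(\Omega) \geq pq/L$ by
  Proposition \ref{p:prod}.

  If $m \leq m_*$, then $N = 1$, and $L \geq p \geq q$ by \eqref{iso} and
  \eqref{ratio}. Thus
  \begin{align*}
    L + V(\Omega) - e(m) \geq L + \frac{pq}{L} - p - q
    = \frac{(L-p)(L-q)}{L} \geq \frac{(L-p)^2}{L},
  \end{align*}
  which by \eqref{iso} is positive unless $\Omega$ is a disk.

  If $m > m_*$, set $\rho(s) := e(s)/s$. The quantity $2\sqrt{pq}$ is
  proportional to $m^{(5-\alpha)/4}$ and equals $e(m_*)$ at $m = m_*$.
  Hence
  \begin{align*}
    L + V(\Omega) \geq 2 \sqrt{pq}
    = e(m_*) \, (m/m_*)^{\frac{5-\alpha}{4}} > m \, \rho(m_*).
  \end{align*}
  On the other hand, $m/N \in [m_*/2, m_*]$, and
  $\rho(m_*/2) < \rho(m_*)$ by \eqref{split}. Being a sum of two powers
  with positive coefficients, $\rho(s)$ is a convex function of $\ln s$.
  Therefore $m \, \rho(m_*) \geq m \, \rho(m/N) = N e(m/N)$.
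\end{proof}

\section{Proof of the main Theorem}
\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
  Let $F$ be a set of mass $m$ and finite energy that is not a disk. Let
  $F_j$ and $L_j$ be given by Proposition \ref{p:acmm}, and put
  $N_j := \lceil |F_j|/m_* \rceil$. Dropping the interactions between
  different pieces and applying Lemma \ref{l:replace} to each piece, we
  obtain
  \begin{align*}
    E(F) \geq \sum_j \big( L_j + V(F_j) \big)
    \geq \sum_j N_j \, e(|F_j|/N_j).
  \end{align*}
  If there are at least two pieces, the first inequality is strict,
  because the dropped interactions are positive. If there is only one,
  the second inequality is strict, because $F$ is not a disk. In either
  case,
  \begin{align}
    \label{final}
    E(F) > \sum_i e(\mu_i)
    \qquad \text{for some partition $(\mu_i)$ of $m$.}
  \end{align}

  If $m \leq m_{c1}$, then \eqref{final} and Lemma \ref{l:merge} give
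  $E(F) > e(m) = E(D_m)$. So the disks of mass $m$ are minimizers, and
  there are no others.

  If $m > m_{c1}$, then \eqref{final} and \eqref{upper} show that $F$ is
  not a minimizer. By \eqref{upper}, a disk is not a minimizer either,
  since $e(m) > 2e(m/2)$ by \eqref{split}. Hence no minimizer exists.
\end{proof}

\end{document}
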